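# A short proof of Gfrerer's second order conditions for metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer gave "no gap" second order conditions for metric subregularity of a constraint system $g(x)\in C$ in Banach spaces, where $C$ is closed and convex. His standing assumptions are a subregular component of the system, a quadratic bound on the linearization error, and uniform second order differentiability along critical directions. We prove his theorem under the same assumptions, using only a geometric series and one separation of two convex sets. If subregularity fails, the separation yields a scalar inequality, and the sufficient condition follows by evaluating this inequality at three points. A boundedness hypothesis in the sufficient part, and the reflexivity or closed range hypothesis in the necessary part, are not needed.

**Key words.** Metric subregularity, error bound, second order conditions, separation theorem

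**AMS subject classifications.** 90C31, 49J53

## 1. Introduction

Let $X,Y$ be real Banach spaces. A multifunction $G:X\rightrightarrows Y$ with $0\in G(\bar x)$ is *metrically subregular* at $(\bar x,0)$ if, for some $\kappa>0$,

$$
\mathrm d(x,G^{-1}(0))\le\kappa\,\mathrm d(0,G(x))\quad\text{for all $x$ near }\bar x. \tag{1.1}
$$

We are concerned with

$$
G(x)=g(x)-C, \tag{1.2}
$$

where $C\subset Y$ is closed and convex, $g:X\to Y$ is continuous and strictly differentiable at $\bar x$, and $g(\bar x)\in C$.

Under Assumptions 1–3 below, Gfrerer [4, Theorem 3.4] obtained sufficient and necessary second order conditions for (1.1); see also the journal article [5]. The sufficiency proof in [4] constructs a feasible point by an iteration. Each step combines three corrections, one of them supplied by a duality result from [2], and must preserve four inductive estimates. A further argument derives the hypothesis of this construction from the second order condition. Part of the converse is quoted from [3].

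Ngai and Tinh [9] generalized Gfrerer's sufficient condition to mixed smooth–convex systems, within a theory built on strong slopes and abstract coderivatives. Directional conditions were developed in [6]. A standard way to prove criteria of this kind is to assume that (1.1) fails, find almost stationary points by Ekeland's principle, and obtain multipliers from subdifferential calculus. A finite dimensional instance is [1, Lemma 3.1 and Theorem 3.2].

We also argue by contradiction, but need no variational principle, slope, subdifferential or coderivative. If (1.1) fails, there are points at which the residual $\mathrm d(g(x),C)$ cannot be halved by a step of $k$ times its size. The linearized image of all such steps then stays away from $C$, and a separating functional is the required multiplier. It satisfies one scalar inequality, (3.2), into which we substitute the reference point, a solution of the subregular part of the system, and a point of the critical cone. The halving lemma behind this argument also replaces the result quoted from [3].

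Several ingredients are borrowed. Lemma 2.1 is the classical iteration of Banach, Lyusternik and Graves; see [7, 8] for its role in regularity and calmness. The two auxiliary points just mentioned, the support function estimate (3.9), and the construction in the necessary part come from [4]. What we add is the direct passage from Lemma 2.1 to (3.2), and the use of the auxiliary points as test points outside any iteration. Our detailed comparison is with [4]. We have not checked the argument against the full texts of [5, 6, 9], and we claim no priority for the removal of hypotheses.

## 2. Preliminaries

We write $\mathcal B_Z$ and $\mathcal S_Z$ for the closed unit ball and the unit sphere of a space $Z$, and $\sigma_D(y^*)=\sup_{y\in D}\langle y^*,y\rangle$, with $\sup\emptyset=-\infty$. Put

$$
A=Dg(\bar x),\qquad T=\operatorname{cl}\bigcup_{t>0}t^{-1}(C-g(\bar x)),\qquad K=A^{-1}(T),\qquad f(x)=\mathrm d(g(x),C).
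$$

Thus $T$ is the tangent cone to $C$ at $g(\bar x)$, and $K$ is the critical cone. The contingent derivative of $G$ at $(\bar x,0)$ is $\overline{CG}(u)=Au-T$. Its subregularity at $(0,0)$ means that $\mathrm d(u,K)\le\kappa'\,\mathrm d(Au,T)$ for some $\kappa'$ and all $u$ near $0$.

Let $Y=Y_1\oplus Y_2$ be a topological direct sum with projections $p_1,p_2$. The choice $Y_2=\{0\}$ is allowed.

**Assumption 1.** *We have $C=p_1(C)+p_2(C)$, and $G_2(x):=p_2g(x)-p_2(C)$ is metrically subregular at $(\bar x,0)$.*

We call a sequence $(y_k^*)\subset\mathcal S_{Y^*}$ *singular* if

$$
\|A^*y_k^*\|\to0\quad\text{and}\quad\langle y_k^*,g(\bar x)\rangle-\sigma_C(y_k^*)\to0 .
$$

Our hypotheses and conclusions are unaffected when $g$ and $C$ are replaced by $g(\bar x+\cdot)-g(\bar x)$ and $C-g(\bar x)$. In all proofs, and in Proposition 3.1, we therefore take

$$
\bar x=0,\qquad g(0)=0\in C\subset T .
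$$

The only external result used is the separation theorem: two disjoint nonempty convex subsets of a normed space, one of which has an interior point, can be separated by a nonzero continuous linear functional.

**Lemma 2.1.** *Let $h:X\to[0,\infty)$ be continuous, $c>0$ and $0<r\le\infty$. Suppose that for every $x$ with $\|x\|<r$ and $h(x)>0$ there is $x'$ with*

$$
\|x'-x\|\le c\,h(x),\qquad h(x')\le\tfrac12h(x).
$$

*Then $\mathrm d(x,h^{-1}(0))\le2c\,h(x)$ whenever $\|x\|+2c\,h(x)<r$.*

*Proof.* Set $x'=x$ if $h(x)=0$. Since $\|x'\|+2c\,h(x')\le\|x\|+2c\,h(x)$, the step $x\mapsto x'$ can be repeated indefinitely. After $j$ steps the value of $h$ is at most $2^{-j}h(x)$, so the next step has length at most $2^{-j}c\,h(x)$. The iterates converge to a zero of $h$ within distance $2c\,h(x)$ of $x$. □

The next lemma is quoted in [4] under extra hypotheses. For a related result on linearized error bounds see [10, Theorem 4.1].

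**Lemma 2.2.** *If $G$ is metrically subregular at $(\bar x,0)$, then $\overline{CG}$ is metrically subregular at $(0,0)$.*

*Proof.* Put $h(u)=\mathrm d(Au,T)$ and fix $u$ with $h(u)>0$. As $t\downarrow0$, the sets $C/t$ increase to a dense subset of $T$, and $g(tu)/t\to Au$. Hence $f(tu)/t\to h(u)$. By (1.1), for small $t$ there is $u_t$ with $g(tu_t)\in C$ and $\|u_t-u\|\le2\kappa h(u)$. The points $u_t$ are bounded, so

$$
h(u_t)\le\|Au_t-g(tu_t)/t\|\to0 .
$$

Lemma 2.1 with $c=2\kappa$ and $r=\infty$ gives $\mathrm d(u,K)\le4\kappa h(u)$ for all $u$. □

## 3. Second order conditions

### 3.1. A separation inequality

The following proposition needs no second order information about $g$.

**Proposition 3.1.** *Let Assumption 1 hold, and suppose that $G$ is not metrically subregular at $(0,0)$. Then there are points $x_k\to0$ and a singular sequence $(y_k^*)$ such that, with $d_k=f(x_k)$ and $\varphi_k(x)=\langle y_k^*,g(x)\rangle-\sigma_C(y_k^*)$,*

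$$
0<kd_k<\|x_k\|, \tag{3.1}
$$

$$
\varphi_k(x)\ge\frac{d_k}4-\frac{\|x-x_k\|}k\quad\text{whenever }\|x-x_k\|\le\|x_k\|, \tag{3.2}
$$

$$
\liminf_{k\to\infty}\|y_k^*|_{Y_1}\|>0. \tag{3.3}
$$

*Proof.* Fix $k$. By strict differentiability, choose $r\in(0,1/k]$ such that $g-A$ is Lipschitz with constant $1/(4k)$ on $2r\mathcal B_X$. The hypothesis of Lemma 2.1 fails for $h=f$, $c=k$ and this $r$, since its conclusion would give (1.1). So there is $x_k$ with $\|x_k\|<r$, $d_k>0$ and

$$
f>d_k/2\quad\text{on }x_k+kd_k\mathcal B_X .
$$

This ball does not contain $0$. Hence (3.1) holds and the ball lies in $2r\mathcal B_X$.

For $\|v\|\le kd_k$ we have $\|g(x_k+v)-g(x_k)-Av\|\le d_k/4$, and therefore $\mathrm d(g(x_k)+Av,C)>d_k/4$. Thus the convex sets $g(x_k)+kd_kA\mathcal B_X$ and $C+\frac{d_k}4\mathcal B_Y$ are disjoint. Separating them gives $y_k^*\in\mathcal S_{Y^*}$ with

$$
\varphi_k(x_k)\ge\frac{d_k}4+kd_k\|A^*y_k^*\| .
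$$

Since $\varphi_k(x_k)\le f(x_k)=d_k$, we get $\|A^*y_k^*\|\le3/(4k)$. Writing $g=A+(g-A)$, we see that $\varphi_k$ is Lipschitz with constant $1/k$ on $2r\mathcal B_X$. This proves (3.2).

Taking $x=0$ in (3.2) gives $0\le\sigma_C(y_k^*)\le\|x_k\|/k$. So $(y_k^*)$ is singular.

To prove (3.3), choose $c_k\in C$ with $\|g(x_k)-c_k\|\le2d_k$. Then $\mathrm d(0,G_2(x_k))\le2\|p_2\|d_k$, so for large $k$ there is $\tilde x_k\in G_2^{-1}(0)$ with $\|\tilde x_k-x_k\|=O(d_k)$. The vector $v_k=p_1(g(\tilde x_k)-c_k)\in Y_1$ is also $O(d_k)$, because $g$ is Lipschitz near $0$. By Assumption 1,

$$
g(\tilde x_k)-v_k=p_1c_k+p_2g(\tilde x_k)\in C .
$$

Choose $M>0$ with $\|\tilde x_k-x_k\|\le Md_k$ and $\|v_k\|\le Md_k$ for large $k$. By (3.1), we may take $x=\tilde x_k$ in (3.2) for large $k$, and obtain

$$
\Big(\frac14-\frac Mk\Big)d_k\le\varphi_k(\tilde x_k)\le\langle y_k^*,v_k\rangle\le Md_k\,\|y_k^*|_{Y_1}\| .
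$$

Dividing by $d_k$ gives (3.3). □

### 3.2. Second order approximations

The remaining assumptions and the definition below are those of [4].

**Assumption 2.** *There is $\eta>0$ such that, for all $x,x'$ near $\bar x$,*

$$
\|g(x)-g(x')-A(x-x')\|\le\eta\max\{\|x-\bar x\|,\|x'-\bar x\|\}\,\|x-x'\| .
$$

**Assumption 3.** *For each $u\in K$ there is $g''(\bar x;u)\in Y$ such that*

$$
g(\bar x+tu)=g(\bar x)+tAu+\tfrac{t^2}2g''(\bar x;u)+o(t^2)\quad\text{as }t\downarrow0,
$$

*uniformly for $u$ in bounded subsets of $K$.*

**Definition 3.2.** Let $\xi\ge0$. A multifunction $\mathcal A:K\cap\mathcal S_X\rightrightarrows Y$ is an *inner second order approximation mapping* for $C$ at $g(\bar x)$, with respect to $A$ and $\xi$, if

$$
\mathrm d\big(g(\bar x)+tAu+\tfrac{t^2}2w,\ C+t^2\xi A\mathcal B_X\big)=o(t^2)\quad\text{as }t\downarrow0, \tag{3.4}
$$

uniformly in $u\in K\cap\mathcal S_X$ and $w\in\mathcal A(u)$.

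For such a mapping we put

$$
Q_{\mathcal A}(y^*,u)=\tfrac12\big(\langle y^*,g''(\bar x;u)\rangle-\sigma_{\mathcal A(u)}(y^*)\big).
$$

### 3.3. Sufficient and necessary conditions

**Theorem 3.3** (Gfrerer). *Let Assumptions 1–3 hold.*

1. *Suppose that $\overline{CG}$ is metrically subregular at $(0,0)$. Suppose also that there are $\xi\ge0$, $\rho>0$ and a mapping $\mathcal A$ as in Definition 3.2 such that every singular sequence $(y_k^*)$ satisfies*

$$
\limsup_{k\to\infty}\Big\{\sup_{u\in K\cap\mathcal S_X}Q_{\mathcal A}(y_k^*,u)+\rho\,\|y_k^*|_{Y_1}\|\Big\}\le0. \tag{3.5}
$$

*Then $G$ is metrically subregular at $(\bar x,0)$.*

2. *Suppose that $G$ is metrically subregular at $(\bar x,0)$. Then $\overline{CG}$ is metrically subregular at $(0,0)$. If in addition*

$$
\mathrm d(g(\bar x)+tAu,C)=O(t^2)\quad\text{as }t\downarrow0,\text{ uniformly in }u\in K\cap\mathcal S_X, \tag{3.6}
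$$

*then there are $\xi\ge0$ and a mapping $\mathcal A$ as in Definition 3.2 such that (3.5) holds with $\rho=0$ for every singular sequence, and*

$$
\sup_{u\in K\cap\mathcal S_X}\ \inf_{w\in\mathcal A(u)}\|w\|<\infty. \tag{3.7}
$$

*Proof.* 1. Suppose that $G$ is not subregular, and take $x_k,y_k^*,d_k,\varphi_k$ from Proposition 3.1. Throughout, $k$ is large. By Assumption 2,

$$
\mathrm d(Ax_k,T)\le\mathrm d(Ax_k,C)\le d_k+\eta\|x_k\|^2 .
$$

Since $\overline{CG}$ is subregular, there are a constant $N$ and points $z_k\in K$ with

$$
\|z_k-x_k\|\le N(d_k+\|x_k\|^2).
$$

By (3.1), the right side is $o(\|x_k\|)$. Hence $z_k=t_ku_k$ with $u_k\in K\cap\mathcal S_X$ and $t_k/\|x_k\|\to1$. We may take $x=z_k$ in (3.2), which gives

$$
\varphi_k(z_k)\ge\Big(\frac14-\frac Nk\Big)d_k-\frac Nk\|x_k\|^2\ge-o(t_k^2). \tag{3.8}
$$

On the other hand, applying $y_k^*$ to (3.4) gives, uniformly in $w\in\mathcal A(u_k)$,

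$$
\big\langle y_k^*,\,t_kAu_k+\tfrac{t_k^2}2w\big\rangle\le\sigma_C(y_k^*)+t_k^2\xi\|A^*y_k^*\|+o(t_k^2)=\sigma_C(y_k^*)+o(t_k^2). \tag{3.9}
$$

Together with Assumption 3, this yields

$$
\varphi_k(z_k)\le\tfrac{t_k^2}2\langle y_k^*,g''(0;u_k)-w\rangle+o(t_k^2),
$$

again uniformly in $w$. Take the infimum over $w\in\mathcal A(u_k)$, which is $+\infty$ if this set is empty, and compare with (3.8). We obtain

$$
\liminf_{k\to\infty}Q_{\mathcal A}(y_k^*,u_k)\ge0 .
$$

By (3.3), the left side of (3.5) is then positive for the singular sequence $(y_k^*)$. This is a contradiction.

2. The first assertion is Lemma 2.2. Now assume (3.6). All estimates below are uniform in $u\in K\cap\mathcal S_X$.

By (3.6) and Assumption 2, $f(tu)=O(t^2)$. So (1.1) provides $\xi>0$ and, for small $t$, points $x=x(t,u)$ with $g(x)\in C$ and $\|x-tu\|\le\xi t^2$. Assumptions 2 and 3 give

$$
g(x)-A(x-tu)=g(tu)+O(t^3)=tAu+\tfrac{t^2}2g''(0;u)+o(t^2).
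$$

The left side belongs to $C+t^2\xi A\mathcal B_X$. Hence $\mathcal A(u)=\{g''(0;u)\}$ satisfies (3.4). For this mapping $Q_{\mathcal A}\equiv0$, so (3.5) holds with $\rho=0$. Finally, Assumption 2 gives $\|g''(0;u)\|\le2\eta$, and (3.7) follows. □

*Remark 3.4.* Theorem 3.3 contains all of [4, Theorem 3.4]. There, (3.7) is an additional hypothesis of part 1. Also, the subregularity of $\overline{CG}$ in part 2 is asserted there only if $X$ is reflexive, or if $A$ has closed range and $C-g(\bar x)$ spans a finite dimensional space.

## 4. Application to first order conditions

The first order criterion [4, Theorem 2.1] assumes that $Y$ has a Fréchet smooth renorm, and [4, Remark 2.2] conjectures that this assumption can be dropped. Proposition 3.1 confirms this, without using Assumptions 2 and 3.

**Corollary 4.1.** *Let Assumption 1 hold. Then $G$ is metrically subregular at $(\bar x,0)$ under either of the following conditions:*

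(a) *no sequence $(u_k)\subset\mathcal S_X$ satisfies $\mathrm d(Au_k,T)\to0$;*

(b) *no singular sequence $(y_k^*)$ satisfies $\liminf_k\|y_k^*|_{Y_1}\|>0$.*

*Proof.* If $G$ is not subregular, the functionals of Proposition 3.1 violate (b). The vectors $u_k=x_k/\|x_k\|$ violate (a), because

$$
\mathrm d(Au_k,T)\le\frac{d_k+\|g(x_k)-Ax_k\|}{\|x_k\|}\to0 .\qquad\square
$$

## References

[1] M. Benko, M. Červinka, T. Hoheisel, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, arXiv:1906.08337.

[2] H. Gfrerer, *Second-order optimality conditions for scalar and vector optimization problems in Banach spaces*, SIAM J. Control Optim., 45 (2006), pp. 972–997.

[3] H. Gfrerer, *First-order characterizations of metric subregularity and calmness of constraint set mappings*, NuMa-Report 2010-05, Johannes Kepler University Linz, 2010.

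[4] H. Gfrerer, *Second order conditions for metric subregularity of smooth constraint systems*, NuMa-Report 2010-06, Johannes Kepler University Linz, 2010.

[5] H. Gfrerer, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

[6] H. Gfrerer, *On directional metric subregularity and second-order optimality conditions for a class of nonsmooth mathematical programs*, SIAM J. Optim., 23 (2013), pp. 632–665.

[7] A. D. Ioffe, *Metric regularity and subdifferential calculus*, Russian Math. Surveys, 55 (2000), pp. 501–558.

[8] D. Klatte, B. Kummer, *Optimization methods and stability of inclusions in Banach spaces*, Math. Program., Ser. B, 117 (2009), pp. 305–330.

[9] H. V. Ngai, P. N. Tinh, *Metric subregularity of multifunctions: first and second order infinitesimal characterizations*, Math. Oper. Res., 40 (2015), pp. 703–724.

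[10] Z. Wei, M. Théra, J.-C. Yao, *Primal characterizations of error bounds for composite-convex inequalities*, arXiv:2210.00307.
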